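\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}

\newtheorem{proposition}{Proposition}

\title{Conditionally Tight Bounds on the Cost of a Dantzig Pivot\\ for Budget-Constrained Total Variation-Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang recently accelerated the simplex method for total variation-regularized linear programs with one budget constraint by storing bases as spanning forests. A pivot can still take linear time. We determine, under standard hypotheses, how far this can be improved for Dantzig's entering rule. On a graph with $m$ vertices and edges and positive budget weights, a complete pivot can be done with $O(\sqrt m\log m)$ operations in the worst case. The exponent $1/2$ is optimal already on square grids with uniform weights. From a given starting basis, an implementation with a smaller amortized exponent would solve all-pairs shortest paths in truly subcubic time. Under the online matrix-vector conjecture, data structures that support arbitrary improving pivots face the same barrier even after polynomial preprocessing. In contrast, selecting the entering variable takes polylogarithmic time if the budget is removed, or if reduced costs are divided by budget usage.
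\end{abstract}

\section{Introduction}

This paper concerns the cost of a single simplex pivot on the problem
\begin{equation}\label{eq:tv}
\begin{aligned}
\min_x\qquad&\sum_{v\in V}c_vx_v+\alpha\sum_{uv\in E}|x_u-x_v|\\
\text{s.t.}\qquad&\sum_{v\in V}h_vx_v\le\Delta,\qquad x\in[0,1]^V,
\end{aligned}
\end{equation}
where $G=(V,E)$ is a simple graph and $h>0$. Following Yang \cite{yang}, we work with the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\qquad&\sum_{v\in V}c_vx_v+\sum_{uv\in E}(d_{uv}a_{uv}+d_{vu}a_{vu})\\
\text{s.t.}\qquad&x_u-x_v=a_{uv}-a_{vu},\qquad uv\in E,\\
&\sum_{v\in V}h_vx_v+s=\Delta,\qquad 0\le x\le1,\quad a,s\ge0,
\end{aligned}
\end{equation}
where $d_{uv}+d_{vu}\ge0$. Problem \eqref{eq:tv} is the case $d\equiv\alpha$. We write $n=|V|$ and $m=|V|+|E|$.

Yang describes the bases of \eqref{eq:lp} as rooted spanning forests and shows that reduced costs can be read from two sums over each subtree. Updating these sums only along the affected paths gives large speedups on square grids with $h\equiv1$. The worst-case bound for a pivot on such a grid, however, remains linear in $n$. Dynamic trees bring several network simplex algorithms down to logarithmic time per pivot, so one may hope that a single budget constraint costs only a few more logarithms.

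We show that for Dantzig's rule, which enters the variable with the most improving reduced cost, this hope contradicts standard hypotheses. Our results are as follows.
\begin{enumerate}
\item On square grids with $h\equiv1$, $d\equiv\alpha$ and polynomially bounded integer data, a Dantzig run of $t$ pivots from a given basis cannot be computed in time $O(n^{3/2-\varepsilon}+tn^{1/2-\varepsilon})$, unless the all-pairs shortest paths (APSP) hypothesis fails. This holds for every way of breaking ties and every representation of the basis (Propositions \ref{prop:reduction} and \ref{prop:apsp}).
\item On the same class, no data structure can follow arbitrary improving pivots and report Dantzig's choice in $O(n^{1/2-\varepsilon})$ amortized time, even after polynomial preprocessing, unless the online matrix-vector (OMv) conjecture fails (Proposition \ref{prop:omv}).
\item On every instance of \eqref{eq:lp}, a complete Dantzig pivot can be done in $O(\sqrt m\log m)$ worst-case time (Proposition \ref{prop:upper}). Both lower bounds therefore have the right exponent.
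\item The entering variable can be selected in polylogarithmic time if the budget slack is basic, if reduced costs are divided by budget usage, or, for polynomially bounded integer data, if Dantzig's rule is relaxed by a factor of two (Proposition \ref{prop:cheap}).
\end{enumerate}
No entering rule is fixed in \cite{yang}. Our lower bounds concern the cost of following Dantzig's rule, and they do not bound the cost of solving \eqref{eq:tv} by other means.

\paragraph{Related Work.}
Goldberg, Grigoriadis and Tarjan \cite{ggt} and Tarjan \cite{tarjan} obtain logarithmic amortized time per pivot for particular network simplex rules. The closest upper bound to ours is due to Eppstein \cite{eppstein}. He combines tree clustering \cite{frederickson} with computational geometry to obtain $O(\sqrt m)$ time for pivot selection in the primal network simplex method and for pivot execution in the dual one. Proposition \ref{prop:upper} adapts that approach to the budget constraint, using Euler tours divided into chunks as in \cite{kkpt}. Proposition \ref{prop:cheap} combines top trees \cite{toptrees} with the hull merging of Overmars and van Leeuwen \cite{ovl}, and its use of thresholds follows \cite{ao}. A simplex method for budget-constrained flows appears in \cite{hkt}.

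Predicting the behavior of Dantzig's rule is known to be NP-hard \cite{ds} and, for general linear programs, PSPACE-complete \cite{fs}. Those results use exponentially long runs and do not address the cost of one pivot. Our runs have linear length. Encoding a $k\times k$ matrix in a grid to obtain a square-root barrier is an idea of Abboud and Dahlgaard \cite{ad} for dynamic planar shortest paths, and Dallant and Iacono \cite{di} give conditional bounds for dynamic geometric problems. In such reductions the updates can be chosen freely. The main task in ours is to make Dantzig's rule perform the required updates by itself, on one fixed linear program. We know of no earlier lower bound on the time per pivot for \eqref{eq:lp}.

\paragraph{Terminology and Notation.}
For $X\subseteq V$ we write $h(X)=\sum_{v\in X}h_v$, and likewise for other vectors. Arithmetic operations and comparisons have unit cost. For polynomially bounded integer data, all numbers we use are rationals with $O(\log n)$ bits. A \emph{uniform grid instance} is an instance of \eqref{eq:lp} on a square grid with $h\equiv1$, $d\equiv\alpha>0$, $\Delta=n/2$ and integer $c$ and $\alpha$.

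We use two published reductions. Both hypotheses allow randomized algorithms with error probability $1/3$.
\begin{itemize}
\item The \emph{APSP hypothesis} states that there is no $\varepsilon>0$ for which all-pairs shortest paths on $k$ vertices, with polynomially bounded integer weights, can be solved in time $O(k^{3-\varepsilon})$. By \cite{vww}, it implies the same for \emph{Negative Triangle}: given $k\times k$ integer matrices $A,B,C$, decide whether $A_{ri}+B_{ij}+C_{rj}<0$ for some $r,i,j$.
\item The \emph{OMv conjecture} states that there is no $\varepsilon>0$ for which a $k\times k$ Boolean matrix $M$ can be multiplied by $k$ vectors, arriving online, in total time $O(k^{3-\varepsilon})$. By \cite{hkns}, it implies the same for $k$ online Boolean products $u^TMv$, even after polynomial-time preprocessing of $M$.
\end{itemize}

\paragraph{Outline of Paper.}
Section \ref{sec:pivots} recalls the structure of bases and puts all pivots in a common form. Section \ref{sec:grid} builds a family of grid instances whose pivots are easy to follow. Section \ref{sec:lower} uses this family to prove the lower bounds, and Section \ref{sec:upper} proves the upper bounds.

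\section{Reduced Costs and Pivots}\label{sec:pivots}

We start from the description of bases in \cite[Proposition 1]{yang}.

\begin{proposition}[Yang]\label{prop:yang}
In a basis of \eqref{eq:lp}, the edges whose two variables are both nonbasic form a spanning forest, and every other edge has exactly one basic variable. If $s$ is basic, each tree contains exactly one vertex $v$ with $x_v$ nonbasic. If $s$ is nonbasic, this holds for all trees but one, which contains no such vertex.
\end{proposition}

The nonbasic vertices are called \emph{roots}. The exceptional tree is the \emph{basic component}, and we denote its vertex set by $S$. An edge with $a_{uv}$ basic is called an \emph{arc} $u\to v$. Put
\[
f_v=c_v+\sum_{\text{arcs }v\to w}d_{vw}-\sum_{\text{arcs }u\to v}d_{uv},
\qquad
\lambda=\begin{cases}f(S)/h(S)&\text{if $s$ is nonbasic,}\\0&\text{if $s$ is basic.}\end{cases}
\]
The sum $f(X)$ is the quantity $F(X)$ of \cite{yang}.

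It is convenient to add two vertices $o_0,o_1$ and to join each root at bound $b$ to $o_b$ by a \emph{virtual edge}. This \emph{extended forest} has at most three trees. We root them at $o_0$, at $o_1$ and at an arbitrary vertex of $S$. For an edge $e$ of the extended forest, let $N_e$ be the set of vertices below $e$.

A \emph{move} $(e,\sigma)$, with $\sigma=\pm1$, is a nonbasic variable that shifts $N_e$ in direction $\sigma$. If $e\in E$ has upper end $u$ and lower end $v$, then $(e,+1)$ is $a_{vu}$ and $(e,-1)$ is $a_{uv}$, and $d(e,\sigma)$ denotes the cost of that variable. A virtual edge has one move, which takes its root away from its bound, and for this move $d(e,\sigma)=0$.

A move changes $x$ in direction $\sigma\chi_{N_e}$ if $s$ is basic, and in direction $\sigma\bigl(\chi_{N_e}-\frac{h(N_e)}{h(S)}\chi_S\bigr)$ otherwise, where $\chi$ denotes an indicator vector. Increasing a nonbasic $s$ changes $x$ in direction $-\chi_S/h(S)$. Substituting $a_{uv}=a_{vu}+x_u-x_v$ on every arc makes $f_v$ the objective coefficient of $x_v$. The objective therefore changes at the rates
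\begin{equation}\label{eq:rho}
\rho(e,\sigma)=d(e,\sigma)+\sigma\bigl(f(N_e)-\lambda h(N_e)\bigr),\qquad \rho(s)=-\lambda,
\end{equation}
in agreement with \cite[Section 3]{yang}. The remaining nonbasic variables are the reverse variables of arcs, and their rates are $d_{uv}+d_{vu}\ge0$. We call $-\rho$ the \emph{gain} of a variable, and the variable is \emph{eligible} if its gain is positive. Dantzig's rule enters an eligible variable of largest gain.

A pivot changes the extended forest very little. An entering move deletes its edge. A leaving arc becomes a forest edge, and a leaving $x_v$ creates a virtual edge. A root that reaches its opposite bound changes its virtual edge, and we count this as a pivot too. At most four values $f_v$ change.

We consider two operations on a feasible basis. The operation \textsc{Price} returns Dantzig's choice or reports that no variable is eligible. The operation \textsc{Pivot} takes any eligible variable, finds a leaving variable by the ratio test, and updates the basis.

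\section{A Family of Grid Instances}\label{sec:grid}

Our starting solution is a gray image with isolated black and white pixels. Each intended pivot absorbs one such pixel into the gray background.

Fix $k\ge2$ and take the $16k\times16k$ grid, so that $n=256k^2$. Vertices are written as (row, column). For $1\le i\le k$, \emph{tooth} $i$ consists of rows $3i-2,3i-1,3i$ without column $1$. The \emph{holes} are the vertices $(3i-1,\,k+2t+1)$ with
\[
1\le i\le k,\ \ 1\le t\le4k\qquad\text{or}\qquad k<i\le2k,\ \ 1\le t\le6k+2.
\]
A hole is \emph{white} if $t$ is odd and \emph{black} if $t$ is even. Each tooth contains $2k$ holes of each color. The remaining holes, $k(3k+1)$ of each color, are called \emph{outer}. No two holes are adjacent. The numbers of holes and of other vertices are
\[
K=10k^2+2k\le11k^2,\qquad H_0=n-K\ge245k^2.
\]

Partition the vertices other than holes into connected pieces as follows. One piece contains all those outside the teeth. In each tooth, each of the columns $2,\dots,k$ is a piece, and the columns beyond $k$ together form one more. Take a spanning tree of each piece and add the edges
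\[
e_{ij}=\{(3i-2,j),(3i-2,j+1)\},\qquad1\le i,j\le k.
\]
This gives a tree $T$, which we root at $(1,1)$. The set $N_{e_{ij}}$ consists of the vertices of $T$ in tooth $i$ beyond column $j$, so it has size $44k-3j$. It contains all neighbors of the holes in tooth $i$, and no neighbor of any other hole.

In the \emph{starting basis}, $s$ is nonbasic and $T$ is the basic component, with value $1/2$. White holes are roots at $1$, and black holes are roots at $0$. Edges at holes are oriented from the larger value to the smaller, and the other edges outside $T$ are oriented arbitrarily. There are $|E|+1$ basic variables, and the nonbasic variables determine them uniquely. This is therefore a basis, and it is feasible for $\Delta=n/2$.

We say that a pivot \emph{absorbs} a hole if it attaches the hole to the basic component as a leaf. We call the moves $(e_{ij},-1)$ the \emph{tests}.

\begin{proposition}\label{prop:comb}
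Let $Q>0$, $\Lambda$, $y_{ij}$ $(1\le i,j\le k)$ and a value $w_p$ for each hole $p$ be integers such that
\[
|\Lambda|\le Q/8,\qquad|y_{ij}|\le4Q,\qquad Q/2\le|w_p|\le2Q,
\]
with $w_p>0$ exactly for the white holes. In $O(n)$ time one can construct a uniform grid instance, with data of magnitude $O(nQ)$, that has the following properties.

Suppose that a set $X$ of holes has been absorbed from the starting basis, and that no other pivots have been made. Let $n_i$ be the number of absorbed holes in tooth $i$, let $Y_i$ be the sum of their values, and put
\[
H=H_0+|X|,\qquad\mu=\frac{H_0\Lambda+w(X)}{H}.
\]
\begin{enumerate}
\item A remaining hole $p$ has gain $w_p-\mu>0$ if it is white, and gain $\mu-w_p>0$ if it is black.
\item The test $(e_{ij},-1)$ has gain
\begin{equation}\label{eq:test}
g_{ij}=y_{ij}+Y_i-\mu\,(44k-3j+n_i).
\end{equation}
\item Every other nonbasic variable has negative gain.
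\item A pivot on a remaining hole has positive step length and absorbs it, however ties in the ratio test are broken.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha=10nQ$. Define $\tilde f_p=w_p$ on the holes. On $T$, define $\tilde f$ by prescribing its subtree sums: the total is $H_0\Lambda$, the sum below $e_{ij}$ is $\alpha+y_{ij}$, and the sum below every other edge is $0$. Each $\tilde f_v$ is the sum prescribed at $v$ minus those at its children, so it is an integer of magnitude $O(nQ)$. Choose $c$ so that $f_v=\tilde f_v-Q$ in the starting basis. In later bases we continue to write $\tilde f_v=f_v+Q$.

By the budget equation, the value of $x$ on $S$ is $1/2+(\text{whites in }X-\text{blacks in }X)/(2H)$, which lies in $(1/4,3/4)$. When a hole enters, it and $S$ move toward each other and meet in this interval. Up to that point, the arcs inside $S$ stay constant, the arcs at other holes stay positive, and no vertex reaches a bound. The leaving variable is therefore one of the four arcs at the hole. This proves the fourth statement.

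Absorbing $p$ changes $f$ by opposite amounts $\pm\alpha$ at $p$ and at its new parent. It thus adds $w_p$ to the $\tilde f$-sum of each subtree containing that parent. Consequently $\lambda=\mu-Q$, and
\[
f(N_e)-\lambda|N_e|=\tilde f(N_e)-\mu|N_e|.
\]
Also $|\mu|\le Q/8+KQ/H_0<Q/4$. The first two statements now follow from \eqref{eq:rho}.

It remains to check that all other rates are positive. We have $\rho(s)=Q-\mu$, and the reverse variables of arcs have rate $2\alpha$. For an edge $e$ of $T$ other than the $e_{ij}$, we have $\bigl|\tilde f(N_e)-\mu|N_e|\bigr|\le2QK+nQ/4<\alpha$, so both of its rates are positive. Similarly $|g_{ij}|<\alpha$, so $\rho(e_{ij},+1)=2\alpha+g_{ij}>0$. Finally, an absorbed hole has $\tilde f_p=w_p-\alpha$ if it is white and $\tilde f_p=w_p+\alpha$ if it is black. The two moves on its leaf edge have the positive rates $|w_p-\mu|$ and $2\alpha-|w_p-\mu|$.
\end{proof}

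The use of this construction can be seen from \eqref{eq:test}. If $y_{ij}$ is a concave quadratic in $j$ plus a matrix entry, then $\mu$ selects the same column $j$ in all $k$ teeth at once, while $Y_i$ adds an offset to row $i$. The budget constraint is what allows one pivot to change $\mu$ for every tooth.

\section{Lower Bounds}\label{sec:lower}

\subsection{Complete Runs of Dantzig's Rule}

We now choose the values of the holes so that Dantzig's rule loads the offsets and scans the columns without outside help.

\begin{proposition}\label{prop:reduction}
Let $A,B,C$ be $k\times k$ integer matrices with entries of magnitude at most $W$, where $k\ge2$ and $W\ge1$. In $O(k^2)$ time one can construct a uniform grid instance with $n=256k^2$ and data of magnitude $O(Wk^9)$, together with a feasible basis, such that the following hold for every way of breaking ties.
\begin{enumerate}
\item The unique optimal solution has $x\equiv1/2$.
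\item If there is no negative triangle, Dantzig's rule terminates after exactly $K=10k^2+2k$ pivots, all with positive step length.
\item If there is a negative triangle, Dantzig's rule makes more than $K$ pivots.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $A,B,C$ entrywise by $-2A-1,-2B,-2C$, and $W$ by $2W+1$. Now $A_{ri}+B_{ij}+C_{rj}$ is never zero, and we must detect whether it is ever positive. Set $C_{rq}=0$ for $q>k$. We use the scales
\[
\beta=2W,\quad\kappa=3000\beta k^3,\quad\gamma=20\kappa,\quad\Gamma=(2k+3)\gamma,\quad L=3k\Gamma,\quad Q=10nL.
\]

\emph{The schedule.} Arrange the holes in pairs $(r,q)$, each with one white and one black hole. The \emph{round} $r$ runs from $1$ to $k$. Within a round, the \emph{position} $q$ runs from $1-2k$ to $3k+1$. Let $q^+$ be the position after $q$, where $(3k+1)^+=1-2k$. Let $H(r,q)$ be $H_0$ plus the number of holes in earlier pairs.

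We want $\mu$ to equal $\mu_q=2\beta q$ just before the pair $(r,q)$ is absorbed. We therefore take $\Lambda=\mu_{1-2k}$ and make the two values of the pair sum to
\begin{equation}\label{eq:D}
D(r,q)=(H(r,q)+2)\,\mu_{q^+}-H(r,q)\,\mu_q=(H(r,q)+2)(\mu_{q^+}-\mu_q)+2\mu_q.
\end{equation}
The white hole has value $P(r,q)$ and the black hole has value $-R(r,q)$, where
\[
P(r,q)=Q-r\Gamma+\pi(r,q),\qquad R(r,q)=P(r,q)-D(r,q).
\]
Writing $Z_r=44k+4r-2$ and letting $i$ range over $1,\dots,k$, we define
\[
\pi(r,q)=\begin{cases}
(2-q)\gamma&\text{if }q=i-2k,\\
(2-q)\gamma+A_{ri}-\xi_{r-1,i}&\text{if }q=1-i,\\
3\beta q^2-2\beta q(Z_r-1)-C_{rq}&\text{if }1\le q\le3k,\\
-\gamma&\text{if }q=3k+1,
\end{cases}
\]
where $\xi_{0,i}=0$ and
\[
\xi_{r,i}=A_{ri}+\sum_{q\in\{k+i,\,2k+i\}}\bigl(D(r,q)-\pi(r,q)\bigr).
\]
The white holes at positions $i-2k$ and $1-i$ lie in tooth $i$, as do the black holes at positions $k+i$ and $2k+i$. All other holes are outer. This uses every hole exactly once. Finally, put
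\[
y_{ij}=-Q+B_{ij}-3\beta j^2.
\]

We have $H(r,q)+2\le256k^2$, $|\mu_q|\le7\beta k$, $|\mu_{q^+}-\mu_q|\le10\beta k$ and $Z_r\le48k$. It follows that
\begin{equation}\label{eq:small}
|D(r,q)|\le\kappa,\qquad W+48k|\mu_q|\le\kappa,\qquad|\pi(r,q)|\le\kappa\quad(1\le q\le3k).
\end{equation}
Hence $|\xi_{r,i}|\le5\kappa$, and all $P(r,q)$ and $R(r,q)$ lie in $[Q-L,Q+L]$. Proposition \ref{prop:comb} applies and gives data of magnitude $O(nQ)=O(Wk^9)$.

\emph{The order of the holes.} We claim that $P$ and $R$ strictly decrease along the schedule. For $1\le q<3k$,
\[
\pi(r,q+1)-\pi(r,q)\le18\beta k-88\beta k+2W<0,\qquad D(r,q+1)-D(r,q)=8\beta,
\]
so both decrease at these steps. For the other steps, write $P$ as $Q$, plus the multiple of $\gamma$ displayed in its definition (including $-r\Gamma$), plus a remainder. At each of these steps, including the step into a new round, the multiple of $\gamma$ drops by at least $\gamma=20\kappa$. The remainder has magnitude at most $6\kappa$ for $P$ and at most $7\kappa$ for $R$. This proves the claim. Among the remaining holes of one color, the earliest therefore always has the strictly largest gain.

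\emph{The offsets.} Suppose that the holes are absorbed on schedule. By induction on $r$, the quantity $Y_i-Q$ takes the following values during round $r$.
\begin{center}
\begin{tabular}{ll}
\toprule
Holes of round $r$ absorbed in tooth $i$&$Y_i-Q$\\
\midrule
none&$-Q+(r-1)\Gamma+\xi_{r-1,i}$\\
one white&$\xi_{r-1,i}-(i+1)\gamma$\\
two white&$Q-r\Gamma+A_{ri}$\\
two white, one black&$A_{ri}+D(r,k+i)-\pi(r,k+i)$\\
two white, two black&$-Q+r\Gamma+\xi_{r,i}$\\
\bottomrule
\end{tabular}
\end{center}
Call the tooth \emph{active} in the third case, in which $n_i=4r-2$. An inactive tooth has $Y_i-Q\le L$. All teeth are active at positions $1,\dots,k$, and none is active at position $3k+1$. Note also that the factor $44k-3j+n_i$ in \eqref{eq:test} always lies between $0$ and $48k$.

Once all holes are absorbed, the last row of the table and \eqref{eq:small} give $g_{ij}\le-Q+2L<0$. Every nonbasic variable then has negative gain, and $x\equiv1/2$. This proves the first statement.

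\emph{The first pivot of a pair.} Suppose that Dantzig's rule has absorbed exactly the pairs before $(r,q)$ and has made no other pivots. Then $\mu=\mu_q$. By \eqref{eq:D}, the gain of the white hole of the pair minus that of the black hole is
\[
(P-\mu_q)-(R+\mu_q)=(H+2)(\mu_{q^+}-\mu_q).
\]
The best hole is thus the white one if $q\le3k$, and the black one if $q=3k+1$. Its gain $g^*$ is at least $Q-2L$. A test in an inactive tooth has gain at most $L+\kappa<g^*$. In an active tooth, completing the square in \eqref{eq:test} gives
\[
g_{ij}=Q-r\Gamma+A_{ri}+B_{ij}-3\beta(j-q)^2+3\beta q^2-2\beta qZ_r.
\]
If $q\le0$, this is at most $Q-r\Gamma+\kappa$, which is less than $Q-r\Gamma+2\gamma-6\kappa\le g^*$. If $1\le q\le3k$, the definition of $\pi$ gives
\begin{equation}\label{eq:key}
g_{ij}-g^*=A_{ri}+B_{ij}+C_{rq}-3\beta(j-q)^2.
\end{equation}
This is negative for $j\ne q$, since $\beta>W$, and it is nonzero for $j=q$. Therefore a test enters exactly when $1\le q\le k$ and $A_{ri}+B_{iq}+C_{rq}>0$ for some $i$. In every other case the best hole is absorbed.

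\emph{The second pivot of a pair.} Suppose first that $q\le3k$ and that the white hole has just been absorbed. Then
\[
\mu\ge-|\mu_q|+(Q-L)/n\ge8L.
\]
The black hole of the pair has gain at least $Q+7L$. Every white hole has gain at most $Q-7L$. Since $\mu>0$, every test has gain at most $Q+2W$. So the black hole enters.

Suppose instead that $q=3k+1$ and that the black hole has just been absorbed. Then $-2Q/H_0\le\mu\le-8L$. The white hole of the pair has gain at least $Q+7L$, and every black hole has gain at most $Q-7L$. All teeth are inactive, so every test has gain at most $L+W+96kQ/H_0<Q$. So the white hole enters. In both cases, \eqref{eq:D} shows that $\mu$ becomes $\mu_{q^+}$.

\emph{The length of the run.} If no sum $A_{ri}+B_{ij}+C_{rj}$ is positive, induction shows that the rule absorbs all $K$ holes and then stops. Otherwise, it follows the schedule until \eqref{eq:key} is first positive and then enters a test. Every hole must also enter at some time before termination, because it starts at a bound and has value $1/2$ in the unique optimum. The run then has more than $K$ pivots.
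\end{proof}

Proposition \ref{prop:reduction} is unconditional. Combined with the APSP hypothesis, it gives our main lower bound.

\begin{proposition}\label{prop:apsp}
Suppose that for some $\varepsilon>0$ there is an algorithm with the following property. Given a uniform grid instance with polynomially bounded data and a feasible basis, it outputs the pivots of a run of Dantzig's rule, with any tie-breaking, in total time $O(n^{3/2-\varepsilon}+tn^{1/2-\varepsilon})$, where $t$ is the length of that run. Then the APSP hypothesis is false.
\end{proposition}

\begin{proof}
We may assume $\varepsilon\le1/2$. Run the algorithm on the instance of Proposition \ref{prop:reduction}, and stop it when it exceeds its time bound for $t=K$. It finishes in time with exactly $K$ pivots if and only if there is no negative triangle. This decides Negative Triangle in time $O(k^{3-2\varepsilon})$.
\end{proof}

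With $W=O(1)$, the same reduction detects a triangle in a $k$-vertex graph. By \cite{vww}, a combinatorial implementation with this running time would also give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

\subsection{Arbitrary Polynomial Preprocessing}

With enough preprocessing, a single run of linear length can be computed in advance. This is no longer possible if the data structure must also accept pivots chosen by its user, as the update rules of \cite{yang} do.

\begin{proposition}\label{prop:omv}
Assume the OMv conjecture and let $\varepsilon>0$. On uniform grid instances with polynomially bounded data, no data structure with polynomial preprocessing time can execute every online sequence of at most $n$ \textsc{Price} and \textsc{Pivot} operations in total time $O(n^{3/2-\varepsilon})$.
\end{proposition}

\begin{proof}
Given a Boolean matrix $M$, apply Proposition \ref{prop:comb} with
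\[
Q=8kn,\qquad\Lambda=0,\qquad y_{ij}=3Q+M_{ij}-6j^2.
\]
Each tooth gets $k$ holes of each of the values $Q$, $Q+1$, $-Q$ and $-Q-1$. Let $(u^r,v^r)$ be the $r$th query, and put $u^0=0$. When this query arrives, absorb in each tooth $i$ one hole of value $Q+u^r_i$ and one of value $-Q-u^{r-1}_i$. Then $Y_i=u^r_i$ and $n_i=2r$.

Next, for $q=1,\dots,k$, absorb a designated pair of outer holes and call \textsc{Price}. The size $H$ at each call is known in advance. We can therefore give the black hole of each pair the value $-Q$, and choose the white value in advance so that the outer holes absorbed so far sum to $4qH$. This white value is within $4kn=Q/2$ of $Q$, as required. Unused holes get the values $\pm Q$.

At the call we have $\mu=4q+\delta$, where $0\le\delta\le k/H_0$. By \eqref{eq:test},
\[
g_{ij}=\bigl(3Q+6q^2-\mu(44k+2r)\bigr)+u^r_i+M_{ij}-6(j-q)^2+3\delta j.
\]
The first term does not depend on $i$ or $j$ and exceeds $5Q/2$, while every hole has gain less than $9Q/4$. Since $0\le3\delta j<1$, the call returns a test with $j=q$ and with $i$ maximizing $u^r_i+M_{iq}$. This tells us whether $u^r_i=M_{iq}=1$ for some $i$, so the $k$ calls determine $(u^r)^TMv^r$.

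The $k$ queries use $5k^2\le n$ operations and $O(k^2)$ further time. Assuming $\varepsilon\le1/2$, they would be answered in time $O(k^{3-2\varepsilon})$, contrary to the OMv conjecture.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Complete Pivots}

We now return to arbitrary instances of \eqref{eq:lp} and match the exponent of both lower bounds.

\begin{proposition}\label{prop:upper}
Given a feasible basis of \eqref{eq:lp}, one can build in $O(m\log m)$ time a deterministic data structure of size $O(m)$ that supports \textsc{Price} and \textsc{Pivot} in $O(\sqrt m\log m)$ worst-case time.
\end{proposition}

\begin{proof}
\emph{The tour.} Create one token for each vertex, including $o_0$ and $o_1$. For each edge of $E$ and each of the $2n$ possible virtual edges, create two tokens $t,\bar t$, one at each end. Fix a cyclic order of the tokens at each vertex. If $t$ belongs to an edge of the extended forest, its successor is the token after $\bar t$ in the cyclic order. Otherwise, its successor is the token after $t$. The cycles of the successor map are Euler tours of the trees. Start each tour at the vertex token of its root, and concatenate the tours into one list.

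If a forest edge $e$ has upper token $t$ and lower token $\bar t$, then the interval $(t,\bar t\,]$ of the list consists of the tokens at the vertices of $N_e$. Inserting or deleting a forest edge exchanges the successors of its two tokens. A pivot therefore cuts the list in $O(1)$ places and permutes the resulting intervals.

Give each token a weight that is an affine function of $\lambda$. The token of $v\in V$ has weight $c_v-\lambda h_v$. An arc $u\to v$ has weight $d_{uv}$ at $u$ and $-d_{uv}$ at $v$. All other weights are zero. If $\Pi(t)$ is the sum of the weights up to and including $t$, then \eqref{eq:rho} becomes
\begin{equation}\label{eq:prefix}
\rho(e,\sigma)=d(e,\sigma)+\sigma\bigl(\Pi(\bar t)-\Pi(t)\bigr).
\end{equation}

Divide the list into \emph{chunks} of at most $b=\lceil\sqrt m\,\rceil$ tokens, so that any two consecutive chunks together have more than $b$. There are $O(b)$ chunks. After $O(1)$ cuts and rearrangements, $O(1)$ merges restore this condition. At most two edges enter or leave the forest, so a pivot changes the contents of only $O(1)$ chunks. Each token $t$ stores its chunk $I$ and its prefix sum $\Pi_I(t)$ within $I$. Then $\Pi(t)=\Phi_I+\Pi_I(t)$, where $\Phi_I$ is the total weight before $I$. All $\Phi_I$ can be recomputed in $O(b)$ time, and they also give $f(S)$, $h(S)$ and $\lambda$.

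\emph{Pricing.} Group the moves by $\sigma$ and by the chunks $I,J$ of their upper and lower tokens. For each group, store the lower envelope of the lines
\[
\lambda\longmapsto d(e,\sigma)+\sigma\bigl(\Pi_J(\bar t)-\Pi_I(t)\bigr).
\]
When $I\ne J$, the order of these chunks determines which tokens are upper. We store envelopes for both orders, omitting lines that would place $o_0$ or $o_1$ at the lower end. Permuting chunks then requires no change to the envelopes. The groups involving one chunk contain $O(b)$ lines in total, so they can be rebuilt by sorting in $O(b\log m)$ time when that chunk changes. We keep the groups in a table, together with a list of the nonempty ones.

There are only $O(b)$ nonempty groups. Indeed, the intervals $(t,\bar t\,]$ are nested or disjoint. Hence forest edges cannot join both $I$ to $J$ and $I'$ to $J'$ if $I<I'<J<J'$. The pairs of distinct chunks joined by a forest edge thus form an outerplanar graph on $O(b)$ vertices, which has $O(b)$ edges. To execute \textsc{Price}, evaluate each relevant envelope at $\lambda$ by binary search and add $\sigma(\Phi_J-\Phi_I)$. By \eqref{eq:prefix}, the smallest result gives the best move, which we compare with $s$. This takes $O(b\log m)$ time.

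\emph{The ratio test.} If the entering variable is a move, delete its edge from the extended forest. There are now at most four trees, which we call \emph{classes}. On each class, both $x$ and its rate of change are constant. We keep the values of $s$ and of $x$ on $S$ explicitly, and the rates follow from $h(N_e)$ and $h(S)$. The ratios for $s$ and for the vertex bounds are then available, using one vertex from each moving class. Arcs within a class do not change, and all arcs from one class to another have the same ratio. It suffices to find one arc, if there is any, for each ordered pair of classes.

Keep a second table whose entry $(I,J)$ is an arc with tail token in $I$ and head token in $J$, if one exists. The row and column of a changed chunk are rebuilt in $O(b)$ time. Keep also a balanced binary tree on the list of chunks. Each node stores, for every $J$, an arc into $J$ from some chunk below that node, if one exists. A split, a concatenation or a row change affects $O(\log m)$ nodes, each of which is recomputed in $O(b)$ time. A column change takes one $O(b)$-time pass over the tree.

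After $O(1)$ chunk splits, each class is a union of at most two intervals of chunks, and so is covered by $O(\log m)$ nodes. Scanning these nodes finds the required arcs in $O(b\log m)$ time. This determines a leaving variable, and the updates described above complete the pivot within the same bound.

The tables, the envelopes and the balanced tree have total size $O(b^2+n)=O(m)$, and they can be built in $O(m\log m)$ time.
\end{proof}

\subsection{Cheaper Pricing Rules}

The ratio tests of the absorbing pivots in Section \ref{sec:lower} are trivial, so the hardness lies in pricing. We finish by showing that it depends on the budget, on the scaling of the reduced costs, and on exact maximization. The weighted reduced costs $\rho(e,\sigma)/h(N_e)$ below are those used to state the optimality conditions in \cite[Section 3.3]{yang}.

\begin{proposition}\label{prop:cheap}
Suppose that the entering and leaving variables of each pivot are supplied. After $O(m+n\log^3n)$ preprocessing, the following can be maintained in the stated worst-case time per pivot:
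\begin{enumerate}
\item a move minimizing $\rho(e,\sigma)/h(N_e)$, and hence an eligible variable whenever one exists, in $O(\log^2n)$ time;
\item Dantzig's choice at every basis in which $s$ is basic, in $O(\log n)$ time;
\item for polynomially bounded integer data, an eligible variable with at least half the largest gain, whenever one exists, in $O(\log^3n)$ time.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a sign $\sigma$ and a number $\tau\ge0$. We first maintain a move attaining
\begin{equation}\label{eq:ratio}
\min_e\frac{d(e,\sigma)+\tau+\sigma f(N_e)}{h(N_e)},
\end{equation}
a quantity that does not involve $\lambda$.

We use top trees \cite[Theorem 1]{toptrees} on the extended forest. A top tree is a binary hierarchy of \emph{clusters}, which are connected subgraphs with at most two boundary vertices. Each cluster other than an edge is the union of two children sharing one vertex. Inserting an edge, deleting an edge, or exposing a vertex as the boundary of its whole tree takes $O(\log n)$ joins and splits of clusters, which are identified in $O(\log n)$ time. Give each $v\in V$ the weight $(h_v,\sigma f_v)$, and give $o_0$ and $o_1$ the dummy weight $(1,0)$. Each cluster stores the following information.
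\begin{itemize}
\item The total weight of its non-boundary vertices.
\item The best ratio in \eqref{eq:ratio} among its edges that do not lie on a path between two boundary vertices. For such an edge, the side away from the boundary is taken as $N_e$. This side consists of non-boundary vertices of the cluster.
\item If it has two boundary vertices, a lower convex hull for each choice of the lower boundary vertex. Each move $(e,\sigma)$ on the path between them contributes the point $(0,d(e,\sigma)+\tau)$ plus the weight of the non-boundary vertices on the lower side of $e$.
\end{itemize}
A hull is stored as its first point and a balanced tree of edge vectors with subtree sums. It can be translated in constant time. We modify these trees by path copying, so that a join leaves the information at the children intact.

In a join, each hull of a child is first translated by the weight of the additional non-boundary vertices on its lower side. If the paths of the two children are concatenated, their hulls are separated by a vertical line, because the shared vertex has positive $h$. Their common tangent can then be found, and the hulls spliced, in $O(\log n)$ time \cite{ovl}. If the path of the parent is that of one child, the parent keeps the translated hulls of that child. If the path of a child ceases to join two boundary vertices, its translated points are exactly the pairs (denominator, numerator) in \eqref{eq:ratio}. Their best ratio is found by a binary search for the tangent from the origin, and is compared with the ratios stored at the children. A join thus takes $O(\log n)$ time.

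To change $f_v$, we first expose $v$, after which no stored information depends on its weight. After a pivot we expose the at most three roots. Their top clusters give \eqref{eq:ratio} and $\lambda$. The total time is $O(\log^2n)$.

For the first statement, take $\tau=0$ and both signs. By \eqref{eq:rho}, the ratio in \eqref{eq:ratio} differs from $\rho(e,\sigma)/h(N_e)$ by the constant $\sigma\lambda$. The variable $s$ is checked separately.

For the second statement, we have $\lambda=0$, so we only need to minimize the numerator with $\tau=0$. Each hull can be replaced by its lowest point, and a join then takes constant time.

For the third statement, note that a move of sign $\sigma$ has gain greater than $\tau$ exactly when its ratio in \eqref{eq:ratio} is less than $\sigma\lambda$. With polynomially bounded integer data, every positive gain lies between $1/h(V)$ and $n^{O(1)}$. Keep a copy of the structure for each of $O(\log n)$ consecutive powers of two $\tau$, starting below this range and ending above it. The largest $\tau$ that is exceeded yields a move with at least half the largest gain of any move. Return the better of this move and $s$.
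\end{proof}

\section{Conclusion}

Under the APSP hypothesis, the best possible exponent for the time of a Dantzig pivot on \eqref{eq:lp} is $1/2$, both on general graphs and on square grids with uniform weights. The budget multiplier is responsible for the lower bound, since it lets a constant number of pivots select a new column of a matrix stored in the forest. Dividing each reduced cost by its budget usage removes the multiplier from the comparison and makes pricing polylogarithmic.

Two questions remain. Our fast pricing rules still use the $O(\sqrt m\log m)$ ratio test, and we do not know whether blocking edges on planar graphs can be found in polylogarithmic time. If they can, complete pivots with weighted pricing would take polylogarithmic time on grids. Our lower bounds also use a prescribed starting basis, and it would be interesting to obtain them from the basis in which every vertex is a root at zero.

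\begin{thebibliography}{99}

\bibitem{ad} A.~Abboud and S.~Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In \emph{Proc.\ FOCS}, 2016.

\bibitem{ao} R.~K. Ahuja and J.~B. Orlin. The scaling network simplex algorithm. \emph{Operations Research} 40, 1992.

\bibitem{toptrees} S.~Alstrup, J.~Holm, K.~de Lichtenberg and M.~Thorup. Maintaining information in fully dynamic trees with top trees. \emph{ACM Transactions on Algorithms} 1, 2005. arXiv:cs/0310065.

\bibitem{di} J.~Dallant and J.~Iacono. Conditional lower bounds for dynamic geometric measure problems. arXiv:2112.10095, 2021.

\bibitem{ds} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. In \emph{Proc.\ SODA}, 2015.

\bibitem{eppstein} D.~Eppstein. Clustering for faster network simplex pivots. \emph{Networks} 35, 2000.

\bibitem{fs} J.~Fearnley and R.~Savani. The complexity of the simplex method. In \emph{Proc.\ STOC}, 2015. arXiv:1404.0605.

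\bibitem{frederickson} G.~N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. \emph{SIAM Journal on Computing} 14, 1985.

\bibitem{ggt} A.~V. Goldberg, M.~D. Grigoriadis and R.~E. Tarjan. Use of dynamic trees in a network simplex algorithm for the maximum flow problem. \emph{Mathematical Programming} 50, 1991.

\bibitem{hkns} M.~Henzinger, S.~Krinninger, D.~Nanongkai and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{Proc.\ STOC}, 2015.

\bibitem{hkt} M.~Holzhauser, S.~O. Krumke and C.~Thielen. A network simplex method for the budget-constrained minimum cost flow problem. arXiv:1607.02284, 2016.

\bibitem{kkpt} C.~Kejlberg-Rasmussen, T.~Kopelowitz, S.~Pettie and M.~Thorup. Faster worst case deterministic dynamic connectivity. In \emph{Proc.\ ESA}, 2016.

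\bibitem{ovl} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{Journal of Computer and System Sciences} 23, 1981.

\bibitem{tarjan} R.~E. Tarjan. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. \emph{Mathematical Programming} 78, 1997.

\bibitem{vww} V.~Vassilevska Williams and R.~R. Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{Journal of the ACM} 65, 2018.

\bibitem{yang} D.~Yang. A specialized simplex algorithm for budget-constrained total variation-regularized problems. arXiv:2507.13493, 2025.

\end{thebibliography}

\end{document}
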